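# THE EXACT COST OF JUMPS FOR NONEQUISPACED SAMPLES

Claude

*Autonomous unpublished manuscript*

Cai and Brown estimated a bounded piecewise α-Hölder function at the rate $(\log n/n)^{2\alpha/(1+2\alpha)}$ from Gaussian observations at the quantiles of a distribution $H$ with Lipschitz inverse. Their number of jumps $m$ may grow polynomially. We show that this rate is attainable exactly when $m=O((n/\log n)^{1/(1+2\alpha)})$. When $m$ is of larger order, but at most $n^\gamma$ for some $\gamma<1$, we find the minimax $L_2$ risk with its constant.

The constant is not determined by $H$. Suppose the spacings, on the scale of $H$ and before normalization, are i.i.d. with an exponential moment. Then the constant for the realized design is given by a Cramér–Lundberg exponent of the spacing law, and it exceeds the constant for the quantile design unless the spacings are equal. For a random sample from $H$ the ratio is $\beta/(1-e^{-\beta})$, where $\beta=2B^2/\varepsilon^2$, $B$ bounds the function and $\varepsilon$ is the noise level. The excess disappears if the risk is averaged over the design before it is maximized. For $\alpha\le1$ and continuously differentiable $H^{-1}$, we also find the exact further cost of treating the sample as equispaced. It is a factor of at most 2, and 2 is attained.

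*AMS subject classifications.* Primary 62G08; secondary 62C20, 60F10.

*Key words and phrases.* Minimax constant, nonequispaced design, piecewise Hölder class, spacings, large deviations, adaptivity.

## 1. Introduction.

Consider the observations

$$y_i=f(t_i)+\varepsilon z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $0=t_0<t_1<\dots<t_n=1$ and the $z_i$ are independent standard normal variables. The risk of an estimator is

$$R(\hat f,f)=E_t\int_0^1(\hat f(x)-f(x))^2\,dx,$$

where $E_t$ denotes expectation with the design held fixed. The function $f$ belongs to the class $\Lambda^\alpha(M,B,m)$ of functions that are bounded by $B$ and are α-Hölder apart from at most $m$ jumps.

Cai and Brown [4] studied the design $t_i=H^{-1}(i/n)$ with $H^{-1}$ Lipschitz. Their wavelet estimator has risk $O((\log n/n)^{2\alpha/(1+2\alpha)})$ when $m\le Cn^\gamma$ and $\gamma<1/(1+2\alpha)$. They distinguish this design from a random sample drawn from $H$, and they warn against treating nonequispaced data as equispaced. We ask what can be achieved with more jumps, and how much these two distinctions then matter.

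For sufficiently smooth functions and regular design densities, fixed and random designs are asymptotically equivalent to the same white noise model [2, 3]. Sharp constants such as that of Gaïffas [9] involve the design only through its density. A uniform random sample can even be treated as equispaced, with nearly optimal rates [5].

For functions with jumps, Oudshoorn [12] showed that finitely many jumps leave Pinsker's constant unchanged. On equispaced designs, Gao, Han and Zhang [10] and Shen, Han and Han [13] give the order $m\log(en/m)/n$ for piecewise constant and piecewise polynomial signals with $m\ge2$ jumps. Verzelen, Fromont, Lerasle and Reynaud-Bouret [15] give optimal rates for detection and localization. These risk bounds for many jumps leave the constant open. We shall see that the constant depends on features of the design that $H$ does not record.

We use the following family of designs. Let $H$ be a continuous, strictly increasing distribution function on $[0,1]$. Suppose that $Q=H^{-1}$ is Lipschitz, with smallest Lipschitz constant $h$. Let $G,G_1,G_2,\dots$ be i.i.d. positive variables with mean 1, independent of the noise, and put

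$$t_i=Q(S_i/S_n),\qquad S_i=G_1+\dots+G_i.\tag{1.2}$$

The choice $G\equiv1$ is the design of [4]. If $G$ is exponential, then $t_1,\dots,t_{n-1}$ is an ordered random sample from $H$. All these designs have limiting distribution $H$.

Write $K(\theta)=\log Ee^{\theta G}$ and $\beta=2B^2/\varepsilon^2$, and define

$$\rho_n=\frac{h\varepsilon^2m\log(n/m)}{n},\qquad
\kappa_1=\inf_{\theta>0}\frac{\max\{K(\theta),\beta\}}{\theta},\qquad
\kappa_2=\inf_{\theta>0}\frac{K(\theta)+\beta}{\theta}.\tag{1.3}$$

Suppose that $K(\theta)<\infty$ for some $\theta>0$ and that

$$(n/\log n)^{1/(1+2\alpha)}=o(m),\qquad m\le n^\gamma\ \text{ for some }\gamma<1.\tag{1.4}$$

With $E$ denoting expectation over the design, we prove the following.

| Problem | Criterion | Asymptotic value |
|---|---|---|
| Realized design | $\inf_{\hat f}\sup_fR$ | $\kappa_1\rho_n$, in probability |
| Realized design, treated as equispaced | $\inf_{\hat f}E\sup_fR$ | $\kappa_2\rho_n$ |
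| Risk averaged over the design | $\inf_{\hat f}\sup_fER$ | $\rho_n$ |

The second line requires that $Q$ be continuously differentiable and that (1.4) hold with $\min(\alpha,1)$ in place of $\alpha$. The three values coincide when $G\equiv1$. For every other such spacing law, $1<\kappa_1<\kappa_2\le2\kappa_1$. In particular, conditioning on the ancillary design changes the minimax risk at first order.

One estimator attains both the first and the third values. It uses $B$, $\varepsilon$ and an upper bound for $\alpha$, but not $\alpha$, $M$, $m$, $H$ or the law of $G$. It has three ingredients:

1. Compute a pilot fit.
2. Correct the pilot with a prior that favors jumps where the design is locally sparse.
3. Extend the corrected values from the design points to the whole interval.

Several tools are borrowed. These are Gaussian sample splitting [11], penalized least squares [1], the risk bound for averaged posterior means [14, 16], and sparse two-point priors [7]. That a segment with one known end costs only an iterated logarithm is the phenomenon found in [10, 13]. Unusually long runs of spacings are the subject of the Erdős–Rényi law [8]. The main new step is a choice of prior for which the gain in the second ingredient cancels the loss in the third.

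Section 2 describes the function classes and a measure of local sparseness of the design. Section 3 constructs the estimator, and Section 4 states the optimality results. Examples are discussed in Section 5. Proofs are in Section 6.

## 2. Function classes and spacings.

We use the class of [4], with the endpoint 1 assigned to the last piece.

**DEFINITION 1.** A function $f$ belongs to $\Lambda^\alpha(M,B,m)$ if $|f|\le B$ and there are breakpoints $0<a_1<\dots<a_l\le1$, $l\le m$, with the following property. On each of the pieces $[0,a_1),[a_1,a_2),\dots,[a_l,1]$,

$$|f^{(k)}(x)-f^{(k)}(x')|\le M|x-x'|^{\alpha-k},\qquad k=\lceil\alpha\rceil-1,$$

and also $|f'|\le B$ if $\alpha>1$.

No separation between breakpoints is assumed. Throughout,

$$L=\log n,\quad u=L^{1/7},\quad q=\lceil L/u\rceil,\quad \ell=\lceil Lu^2\rceil,\quad m_*=(n/L)^{1/(1+2\alpha)}.$$

Inequalities are asserted for all large $n$. The positive constants $C,c$ may depend on fixed parameters, but not on $n$, $m$, $f$ or the realized design. We write $\mathbf f=(f(t_i))_{i\le n}$, and $\|\cdot\|$ is the Euclidean norm.

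*Cell* $i$ is the interval $(t_{i-1},t_i]$, and $d_i=n(t_i-t_{i-1})$. A *run* is a set of indices $[i,i')=\{i,\dots,i'-1\}$, and $i,i'$ are its two *cuts*. The number of maximal runs in a set $A$ is $\chi(A)$.

Let $K^*(a)=\sup_{\theta\ge0}\{\theta a-K(\theta)\}$. Cramér's theorem, which needs no exponential moment [6], states that

$$k^{-1}\log P(S_k\ge ak)\to-K^*(a)\qquad\text{for every real }a.\tag{2.1}$$

By convex duality, $K(\theta)=\sup_a\{\theta a-K^*(a)\}$ for $\theta\ge0$. Define the Cramér–Lundberg exponent

$$\vartheta=\sup\{\theta\ge0:K(\theta)\le\beta\}.$$

Then $K(\vartheta)\le\beta$, and $\vartheta>0$ if and only if $G$ has an exponential moment. In that case the definitions and the monotonicity of $K(\theta)/\theta$ give

$$\kappa_1=\beta/\vartheta,\qquad \kappa_2=\max\{a:K^*(a)\le\beta\}.\tag{2.2}$$

We measure the sparseness of the design near index $i$ by the score

$$D_i(\theta,\lambda)=\max_{A}\Big\{\sum_{k\in A}(\theta d_k-\lambda)-q\chi(A)\Big\},\qquad\theta\ge0,\ \lambda>0.\tag{2.3}$$

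The maximum is over all sets $A$ of indices within distance $\ell$ of $i$. The empty set is allowed, so $D_i\ge0$. Put $Z(\theta,\lambda)=\sum_ie^{D_i(\theta,\lambda)}$.

For $\theta>0$, call a design *$(\theta,\lambda)$-regular* if $\max_iD_i(\theta,\lambda)\le2L$. For such a design,

$$\text{any $k$ consecutive cells have total length at most }C(k+\ell)/n.\tag{2.4}$$

**LEMMA 1.** *Let $\theta_0>0$ and $K(\theta_0)\le\lambda<\infty$. Define $\bar D_i$ as $D_i(\theta_0,\lambda)$ with $G_k$ in place of $d_k$. Then:*

(i) *$Ee^{\bar D_i}\le2$ for every $i$.*

(ii) *If $i(x)$ is the index of the cell containing $x$, then $\sup_{0<x\le1}P(\bar D_{i(x)}>q)\to0$.*

Fix an integer $r\ge1$. Let $\mathcal P$ be the set of polynomials of degree less than $r$ with coefficients in $n^{-r}\mathbb Z\cap[-n^{r^2},n^{r^2}]$. The next lemma says that a polynomial segment with one known cut is cheap to describe, whatever the design.

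**LEMMA 2.** *For each $i\in\{1,\dots,n+1\}$ there is a set $\mathcal A_i\subset\mathbb R^n$, containing $0$ and having at most $L^C$ elements, with the following property. Suppose $v_k=p(t_k)$ on a run that has $i$ as a cut, where $p\in\mathcal P-\mathcal P$, and $v_k=0$ elsewhere. Then some $v'\in\mathcal A_i$ is supported in that run and satisfies*

$$\|v-v'\|^2\le CL^{-2}(\|v\|^2+1).$$

*For $r=1$ the sets do not depend on the design.*

## 3. The procedure.

### 3.1. The estimator.

Let $Y\sim N(\mathbf f,\sigma^2I)$, and let $\mathbb B$ be an independent standard Brownian bridge in $\mathbb R^n$. Then

$$X_s=sY+\sigma\mathbb B_s,\qquad0\le s\le1,\tag{3.1}$$

has the form $s\mathbf f+\sigma W_s$ for a standard Brownian motion $W$. Apply this to the data, and take normalized increments over three intervals with lengths proportional to $1,u,1$. We obtain independent vectors $y^{(j)}\sim N(\mathbf f,\sigma_j^2I)$, where

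$$\sigma_0^2=\sigma_2^2=(u+2)\varepsilon^2,\qquad\sigma_1^2=(1+2/u)\varepsilon^2.$$

Let $w_1,\dots,w_n$ be positive weights that sum to 1 and depend only on the design. They are chosen in Section 3.3.

*Step 1.* Let $\mathcal F_k$ consist of the vectors obtained by dividing the indices into $k$ runs and evaluating a member of $\mathcal P$ at the design points of each run. Put $L'=\log(n^2\#\mathcal P)\asymp L$. Choose $\hat k$ and $\hat v\in\mathcal F_{\hat k}$ to minimize

$$\|y^{(0)}-v\|^2+5\sigma_0^2kL'.$$

Let $\hat\Gamma$ be the set of cuts of the selected runs.

*Step 2.* Put $\Gamma_k=\{1+\lfloor jn/k\rfloor:0\le j\le k\}$. Given Step 1, define a prior $\pi$ on $\mathbb R^n$ as follows.

- Draw $m'$ uniformly from $\{1,\dots,n\}$.
- Form a set $U$ by including each index $i$ independently with probability $m'w_i/(1+m'w_i)$.
- For each $i\in U\cup\Gamma_{m'}\cup\hat\Gamma$, draw two independent uniform elements of $\mathcal A_i$. Add all these vectors to $\hat v$.

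Construct $X_s$ from $y^{(1)}$ by (3.1), with a new bridge. Let $g_s$ be the posterior mean under $\pi$ given $X_s$, and set $\tilde f=\int_0^1g_s\,ds$.

*Step 3.* Draw $\tau$ uniformly from $\{1,\dots,\ell\}$. Divide the indices into *blocks* by cutting at all integers congruent to $\tau$ modulo $\ell$. Set $\hat f=0$ on the cells of the first two and last two blocks.

For any other block $b$, let $\mu_b$ be the mean of $\tilde f$ over $b$. Call $b$ *flagged* if

$$\sum_{i\in b}(\tilde f_i-\mu_b)^2>L/u^2.$$

On cell $i\in b$, put

$$\hat f=\begin{cases}\mu_b,&b\text{ not flagged},\\[2pt] (2q)^{-1}\sum_{k=i-q}^{i+q-1}y^{(2)}_k,&b\text{ flagged}.\end{cases}$$

Finally, truncate $\hat f$ to $[-B,B]$.

REMARK. Averaging $\hat f$ over the auxiliary randomness gives a nonrandomized estimator whose risk is no larger.

### 3.2. Approximation.

For each $f$ fix a list of breakpoints, and let $i_j$ be the index of the cell containing $a_j$. Put

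$$U_0=\{i_j:j\text{ even}\},\qquad U_1=\{i_j:j\text{ odd}\}.$$

Define

$$\mathcal C_f=\sum_{i\in U_0\sqcup U_1}\log\frac1{mw_i},\qquad
\mathcal D_f(\theta,\lambda)=\sum_{i\in U_0\sqcup U_1}D_i(\theta,\lambda).$$

An index belonging to both sets is counted twice. Each sum has at most $m$ terms.

In the next two results, $\theta,\lambda>0$ and $\gamma<1$ are fixed, and the design is any $(\theta,\lambda)$-regular design. We assume $\alpha\le r$, $m_*\le m\le n^\gamma$ and $f\in\Lambda^\alpha(M,B,m)$.

**PROPOSITION 1.** *The error at the design points satisfies*

$$\sigma_1^{-2}E_t\|\tilde f-\mathbf f\|^2\le\mathcal C_f+Cm\log L+Cnm^{-2\alpha}.$$

**PROPOSITION 2.** *The integrated error satisfies*

$$\frac{n\theta}{2B^2}R(\hat f,f)\le\Big(1+\frac Cu\Big)\frac{\lambda}{2B^2}E_t\|\tilde f-\mathbf f\|^2+\mathcal D_f(\theta,\lambda)+\frac{CmL}{u}.$$

### 3.3. The weights.

A jump in cell $i$ contributes $\log(1/(mw_i))$ to the first bound and $D_i$ to the second. When $\lambda=\beta$, weights proportional to $e^{D_i}$ make the total independent of $i$. To avoid choosing $\theta$, enumerate the nonnegative rationals as $\theta_1=0,\theta_2,\dots$, and put

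$$w_i=\sum_{j\ge1}2^{-j}\,\frac{e^{D_i(\theta_j,\beta)}}{Z(\theta_j,\beta)}.\tag{3.2}$$

The first term shows that $w_i\ge1/(2n)$. We write $\hat f^*$ for the estimator with these weights, and $\hat f^\circ$ for the estimator with $w_i=1/n$ and $r=1$.

## 4. Optimality results.

In this section the design is given by (1.2), and suprema are over $\Lambda^\alpha(M,B,m)$. The positive parameters $\alpha,M,B,\varepsilon$, the function $H$ and the law of $G$ are fixed.

### 4.1. The realized design.

Let $R_n(t)=\inf_{\hat f}\sup_fR(\hat f,f)$ be the minimax risk of the design actually observed.

**THEOREM 1.** *Assume (1.4). If $G$ has an exponential moment, then*

$$R_n(t)/\rho_n\to\kappa_1\quad\text{in probability},$$

*and, for $r\ge\alpha$,*

$$E\sup_fR(\hat f^*,f)=(\kappa_1+o(1))\rho_n.$$

*If $G$ has no exponential moment, then $R_n(t)/\rho_n\to\infty$ in probability.*

For the design of [4], the minimax risk is therefore $(1+o(1))\rho_n$. We also obtain the limit on the number of jumps in Theorem 3 of that paper.

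**COROLLARY 1.** *Suppose $G$ has an exponential moment, and let $m=m_n$ be any sequence. Then*

$$R_n(t)=O_P\big((\log n/n)^{2\alpha/(1+2\alpha)}\big)\quad\text{if and only if}\quad m=O\big((n/\log n)^{1/(1+2\alpha)}\big).$$

### 4.2. Treating the sample as equispaced.

Let $\hat H_n$ be the piecewise linear function with $\hat H_n(t_i)=i/n$. Following Sections 5.2 and 5.4 of [4], we say that an estimator *treats the sample as equispaced* if it has the form $\hat g\circ\hat H_n$, where $\hat g$ is computed from $y_1,\dots,y_n$ alone. The rule $\hat g$ is otherwise arbitrary. It may depend on $H$, on the law of $G$ and on the function class.

Denote this family by $\mathcal E$. It contains $\hat f^\circ$.

**THEOREM 2.** *Suppose that $G$ has an exponential moment, that $Q$ is continuously differentiable, and that (1.4) holds with $\min(\alpha,1)$ in place of $\alpha$. Then*

$$\inf_{\hat f\in\mathcal E}E\sup_fR(\hat f,f)=(\kappa_2+o(1))\rho_n,$$

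*and $\hat f^\circ$ attains this value.*

### 4.3. Averaging over the design.

The usual random design criterion takes the expectation before the supremum.

**THEOREM 3.** *Assume (1.4), and suppose that $G$ has an exponential moment. Then*

$$\inf_{\hat f}\sup_fE\,R(\hat f,f)=(1+o(1))\rho_n,$$

*and $\hat f^*$ attains this value for $r\ge\alpha$.*

## 5. Discussion.

### 5.1. Comparison of the constants.

Suppose $G$ has an exponential moment. Since $K(\theta)\ge\theta$, (1.3) gives $1\le\kappa_1\le\kappa_2\le2\kappa_1$. Both constants equal 1 if $G\equiv1$.

Now let $G$ be nonconstant. Then $\vartheta<K(\vartheta)\le\beta$, so $\kappa_1>1$. Moreover,

$$(K(\theta)+\beta)/\theta\ge\kappa_1+\min(1,\beta/\theta),$$

and the left side tends to $\operatorname{ess\,sup}G$ as $\theta\to\infty$. This limit exceeds $\kappa_1$: if it is finite, then $\kappa_1=K(\vartheta)/\vartheta<\operatorname{ess\,sup}G$. Hence $\kappa_2>\kappa_1$.

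The lower bounds explain the difference. The least favorable functions equal $-B$ except on about $m/2$ short intervals, where they equal $B$. An interval of $k$ spacings with average $a$ occurs with probability about $e^{-kK^*(a)}$, and its responses supply a log likelihood ratio of about $k\beta$. An estimator that sees the spacings can add these two pieces of evidence. The interval stays hidden from it when

$$k\{K^*(a)+\beta\}<\log(n/m).$$

Against an estimator in $\mathcal E$, it suffices that $kK^*(a)$ and $k\beta$ are separately below $\log(n/m)$. Maximizing the length $ka$ under these constraints gives $\kappa_1$ and $\kappa_2$, in units of $\log(n/m)/\beta$.

### 5.2. Two examples.

For a random sample from $H$, $K(\theta)=-\log(1-\theta)$ for $\theta<1$. Hence

$$\kappa_1=\frac{\beta}{1-e^{-\beta}},\qquad\kappa_2-1-\log\kappa_2=\beta,\quad\kappa_2>1.$$

| $B/\varepsilon$ | $\kappa_1$ | $\kappa_2$ |
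|---|---|---|
| 1/2 | 1.27 | 2.36 |
| 1 | 2.31 | 4.51 |
| 2 | 8.00 | 11.44 |

The factor $\kappa_1$ is unbounded as $B/\varepsilon$ grows. If $e^\beta-1=2\beta$, then $\vartheta K'(\vartheta)=K(\vartheta)+\beta$. The infimum defining $\kappa_2$ is then attained at $\vartheta$, and $\kappa_2=2\kappa_1$.

Next, suppose each site of a regular grid is retained independently with probability $p$, until $n$ sites have been retained. Then $G/p$ is geometric, and

$$\kappa_1=\frac{p\beta}{-\log(1-p+pe^{-\beta})}.$$

This joins the quantile design, at $p=1$, to the random sample, as $p\to0$.

### 5.3. Limitations.

The procedure serves to show that the lower bounds are sharp. It is not a wavelet method, we give no fast algorithm for it, and our remainder bounds decrease slowly. We do not determine the constant when $m=O(m_*)$.

## 6. Proofs.

We first prove the lemmas and propositions, then the upper bounds, and then the lower bounds.

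**PROOF OF LEMMA 1.** For each $A$, we have $E\exp\sum_{k\in A}(\theta_0G_k-\lambda)\le1$. At most $(2\ell+1)^{2j}$ admissible sets have $j$ maximal runs. Hence

$$Ee^{\bar D_i}\le\sum_{j\ge0}\{(2\ell+1)^2e^{-q}\}^j\le2.$$

For (ii), put $x'=H(x)$ and

$$Y_i=(1-x')\sum_{k<i-\ell}G_k-x'\sum_{i+\ell<k\le n}G_k.$$

This variable is independent of $\bar D_i$. Let $\Omega'$ be the event that every sum of $\ell$ consecutive variables among $G_1,\dots,G_n$ lies in $[\ell/2,2\ell]$. Since $\ell/L\to\infty$, Chernoff's bound gives $P(\Omega'^c)\le n^{-2}$.

On $\Omega'$ we have $|S_i-x'S_n-Y_i|\le6\ell$ for all $i$. Thus $i(x)=i$ implies $|Y_i|\le8\ell$. In turn, $|Y_i|\le8\ell$ implies $|S_i-x'S_n|\le14\ell$, which on $\Omega'$ holds for at most $C\ell$ indices. Therefore $\sum_iP(|Y_i|\le8\ell)\le C\ell$, and

$$P(\bar D_{i(x)}>q)\le n^{-2}+\sum_iP(|Y_i|\le8\ell)P(\bar D_i>q)\le n^{-2}+C\ell e^{-q}.\qquad\square$$

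**PROOF OF LEMMA 2.** We treat runs $[i,j)$. Runs to the left of $i$ are symmetric. Put $\mathbf t_k=(1,t_k,\dots,t_k^{r-1})^T$ and

$$\Sigma_j=n^{-2r^2}I+\sum_{i\le k<j}\mathbf t_k\mathbf t_k^T.$$

Since $|\log\det\Sigma_j|\le CL$, the integer $\lfloor L^2\log\det\Sigma_j\rfloor$ takes $O(L^3)$ values. For each value, retain the smallest $j$ at which it occurs.

Let $j'\le j$ be the retained index corresponding to $j$. The eigenvalues of $\Sigma_{j'}^{-1}\Sigma_j$ are at least 1, and their product is at most $\exp(L^{-2})$. Hence $\Sigma_j-\Sigma_{j'}\preceq2L^{-2}\Sigma_{j'}$. The coefficient vector of $p$ has squared norm at most $4rn^{2r^2}$. So restricting $v$ to $[i,j')$ incurs a squared error of at most $2L^{-2}(\|v\|^2+4r)$.

The restricted vector has norm at most $n^C$. It lies in a space of dimension at most $r$ that is determined by $i$ and $j'$. Take an $L^{-1}$-net of the unit sphere of this space, with at most $(3L)^r$ points. Multiply it by the $O(L^2)$ radii $L^{-1}(1+L^{-1})^k\le n^C$, $k\ge0$. The union of these sets over the retained indices, together with $0$, has the required properties. For $r=1$ the construction does not involve the design. $\square$

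The following bound is a consequence of the identity in [14]. We include the short proof.

**LEMMA 3.** *Given Step 1, for every $g$ with $\pi(g)>0$, the conditional expectation of $\|\tilde f-\mathbf f\|^2$ is at most*

$$\|g-\mathbf f\|^2+2\sigma_1^2\log(1/\pi(g)).$$

PROOF. Write $X_s=s\mathbf f+\sigma_1W_s$ and

$$V_s=\sum_g\pi(g)\exp\Big\{\frac{\langle g-\mathbf f,W_s\rangle}{\sigma_1}-\frac{s\|g-\mathbf f\|^2}{2\sigma_1^2}\Big\}.$$

The sum is finite, and its terms are proportional to the posterior probabilities. Thus $dV_s/V_s=\langle g_s-\mathbf f,dW_s\rangle/\sigma_1$. Itô's formula gives

$$E\int_0^1\|g_s-\mathbf f\|^2ds=-2\sigma_1^2E\log V_1.$$

Bound $V_1$ below by one term, and apply Jensen's inequality to the integral defining $\tilde f$. $\square$

**PROOF OF PROPOSITION 1.** The cuts $\Gamma_m\cup U_0\cup U_1$ divide the indices into at most $2m$ runs. The design points of each run lie in one piece of $f$. By (2.4), they span an interval of length at most $C/m$.

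On this interval a Taylor polynomial approximates $f$ within $Cm^{-\alpha}$. If $\alpha>1$ and the interval is shorter than $n^{-r}$, use a constant instead; the error is then at most $Bn^{-r}\le Bm^{-\alpha}$. A bounded polynomial of degree less than $r$ on an interval of length at least $n^{-r}$ has coefficients $O(n^{r(r-1)})$. We may therefore round each approximant to a member of $\mathcal P$, with error at most $rn^{-r}$. This yields a vector $v^*\in\mathcal F_k$, $k\le2m$, with

$$\|v^*-\mathbf f\|^2\le Cnm^{-2\alpha}\le CmL.\tag{6.1}$$

Next consider the pilot. Put $\xi=y^{(0)}-\mathbf f$. For every $v$,

$$E_t\exp\Big\{\frac{2\langle\xi,v-\mathbf f\rangle-\frac12\|v-\mathbf f\|^2}{4\sigma_0^2}\Big\}=1.$$

Also $\sum_k\#\mathcal F_k\,e^{-kL'}\le\sum_{k\ge1}n^{-k}\le1$. Jensen's inequality gives

$$E_t\max_{k,\,v\in\mathcal F_k}\big\{2\langle\xi,v-\mathbf f\rangle-\tfrac12\|v-\mathbf f\|^2-4\sigma_0^2kL'\big\}\le0.$$

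Comparing the criterion of Step 1 at $\hat v$ and $v^*$, we obtain

$$E_t\big\{\tfrac12\|\hat v-\mathbf f\|^2+\sigma_0^2\hat kL'\big\}\le\|v^*-\mathbf f\|^2+10\sigma_0^2mL'.$$

Consequently,

$$E_t\hat k\le Cm,\qquad E_t\|\hat v-v^*\|^2\le CumL.\tag{6.2}$$

Now fix $\iota\in\{0,1\}$, and consider the outcome $m'=m$, $U=U_\iota$ in Step 2. Since $\prod_i(1+mw_i)\le e^m$, its probability is at least

$$n^{-1}e^{-m}\prod_{i\in U_\iota}mw_i.$$

Divide the indices at all the cuts in $\hat\Gamma\cup\Gamma_m\cup U_0\cup U_1$. On each resulting run, $v^*-\hat v$ is given by a member of $\mathcal P-\mathcal P$. Each run has a cut in $\hat\Gamma\cup\Gamma_m\cup U_\iota$. Indeed, if neither cut is in $\hat\Gamma\cup\Gamma_m$, then the two cuts are $i_j$ and $i_{j+1}$ for some $j$, and one of these belongs to $U_\iota$.

A cut serves at most two runs. Applying Lemma 2 on each run therefore gives a vector $g_\iota$ in the support of $\pi$. The errors on different runs have disjoint supports, so

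$$\|g_\iota-v^*\|^2\le CL^{-2}(\|v^*-\hat v\|^2+m+\hat k),$$

$$\log\frac1{\pi(g_\iota)}\le\sum_{i\in U_\iota}\log\frac1{mw_i}+C(m+\hat k)\log L.$$

Apply Lemma 3 with $g_0$ and with $g_1$, and average the two bounds. Then use (6.1) and (6.2). $\square$

**PROOF OF PROPOSITION 2.** Call $n\theta/(2B^2)$ times the integrated squared error the *scaled loss*. By (2.4), the four end blocks have scaled loss at most $C\ell\le Cm$. We consider the remaining blocks.

Let $T(b)$ be the union of the cells of $b$, and let $\|\cdot\|_b$ be the Euclidean norm restricted to $b$. Put $J_b=\#\{j:i_j\in b\}$ and $D(b)=\min_{i\in b}D_i(\theta,\lambda)\le2L$. By (2.3),

$$\theta\sum_{i\in A}d_i\le\lambda\,\#A+q\chi(A)+D(b)\qquad\text{for all }A\subset b.\tag{6.3}$$

Call $b$ *exceptional* if some $i_j$, inside or outside $b$, is within distance $Lu$ of its first or last index. Over the random shift $\tau$, the expected number of exceptional blocks is at most $CmLu/\ell\le Cm/u$. Define

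$$\Delta_b=\begin{cases}4L,&b\text{ exceptional},\\ \min(J_b,2)D(b),&\text{otherwise}.\end{cases}$$

A block with $J_b\ge2$ meets both $U_0$ and $U_1$. Hence

$$E_t\sum_b\Delta_b\le\mathcal D_f(\theta,\lambda)+CmL/u\le CmL.\tag{6.4}$$

Within one piece and three consecutive blocks, $f$ oscillates by at most $\omega=C(\ell/n)^{\min(\alpha,1)}$. Since $1-2\min(\alpha,1)<1/(1+2\alpha)$,

$$un\omega^2\le Cm,\qquad \ell\omega^2\to0.\tag{6.5}$$

*Unflagged blocks.* On each piece of $f$ within $T(b)$, replace $f$ by one of its values there. Call the resulting step function $\bar f$, and put $\phi=(\hat f-\bar f)^2\le4B^2$. For $0<x<4B^2$, let $A_x=\{i\in b:\phi(t_i)>x\}$.

Suppose first that $J_b=0$, or that $J_b=1$ and $b$ is not exceptional. If the set $\{\phi>x\}\subset T(b)$ is nonempty, then $\#A_x\ge Lu$, and the set is covered by one run of at most $\#A_x+1$ cells. By (6.3), its length satisfies

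$$n\theta\,|\{\phi>x\}|\le(1+C/u)\lambda\,\#A_x.$$

In every other case, $J_b\ge1$ and $\Delta_b\ge2D(b)$. The set $\{\phi>x\}$ is covered by the cells with indices in $A_x\cup\{i_j:i_j\in b\}$. Each maximal run of this index set starts at some $i_j$ or at the first index of $b$. So there are at most $J_b+1$ runs, and (6.3) gives

$$n\theta\,|\{\phi>x\}|\le\lambda\,\#A_x+CqJ_b+D(b).$$

Integrating over $x$, we find in all cases that

$$\frac{n\theta}{2B^2}\int_{T(b)}\phi\le\Big(1+\frac Cu\Big)\frac\lambda{2B^2}\sum_{i\in b}\phi(t_i)+\Delta_b+CqJ_b.$$

Moreover,

$$\Big(\sum_{i\in b}\phi(t_i)\Big)^{1/2}\le\|\tilde f-\mathbf f\|_b+\omega\sqrt\ell+1\{J_b\ge1\}\sqrt L/u.$$

For $J_b\ge1$ this follows from the flagging rule. For $J_b=0$ it holds because $\bar f$ is constant and averaging is a contraction. In both cases truncation only reduces the error.

Apply $(x+y)^2\le(1+1/u)x^2+(1+u)y^2$ to this bound, and again when replacing $\bar f$ by $f$. The scaled loss on $b$ is at most

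$$\Big(1+\frac Cu\Big)\Big\{\frac\lambda{2B^2}\|\tilde f-\mathbf f\|_b^2+\Delta_b\Big\}+CqJ_b+Cu\ell\omega^2.\tag{6.6}$$

*Flagged blocks.* Condition on $\tilde f$ and $\tau$, which are independent of $y^{(2)}$. It suffices to bound the risk of the moving average before truncation. Its variance contributes at most $C\ell u/q\le Cu^4$ to the expected scaled loss.

Let $A$ be the set of indices in $b$ within distance $q$ of some $i_j$, and let $J_b'$ be the number of such $j$. Then $\sum_bJ'_b\le2m$, and $J_b'=J_b$ if $b$ is not exceptional. Outside the cells of $A$ the absolute bias is at most $\omega$. On these cells it is at most $2B$, and (6.3) gives

$$\theta\sum_{i\in A}d_i\le D(b)+CqJ_b'.$$

A better bias bound holds if $b$ is not exceptional and $J_b=1$. For $x$ in cell $i$, either all of $t_{i-q},\dots,t_{i-1}$ or all of $t_i,\dots,t_{i+q-1}$ lie in the same piece as $x$. The squared bias is then at most $(B+\omega)^2\le2B^2$. Thus in all cases the expected scaled loss on $b$ is at most

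$$\Delta_b+CqJ_b'+C\ell\omega^2+Cu^4.\tag{6.7}$$

A flagged block with $J_b=0$ has $\|\tilde f-\mathbf f\|_b\ge\sqrt L/u-\omega\sqrt\ell\ge\sqrt L/(2u)$. So at most $m+4u^2\|\tilde f-\mathbf f\|^2/L$ blocks are flagged. Since $u^7=L$, the last terms of (6.7) add up to at most $Cmu^4+C\|\tilde f-\mathbf f\|^2/u$.

Sum (6.6) and (6.7) over the blocks, and use (6.4) and (6.5). $\square$

**PROOF OF THE UPPER BOUNDS IN THEOREMS 1–3.** For now assume only $m_*\le m\le n^\gamma$. Fix $\theta_0>0$, a finite $\lambda\ge K(\theta_0)$, and a rational $\theta\in(0,\theta_0/h)$. Let $\bar D_i$ be as in Lemma 1, and put $\bar Z=\sum_ie^{\bar D_i}$. Then $\bar Z\ge n$ and $E\bar Z\le2n$.

The event

$$\Omega=\{S_n\ge nh\theta/\theta_0,\ \max_i\bar D_i\le2L\}$$

has probability $1-O(1/n)$. Since the loss is at most $4B^2$, its complement contributes $O(1/n)=o(\rho_n)$ to each expected risk.

On $\Omega$ we have $\theta d_k\le\theta_0G_k$ for all $k$. Hence $D_i(\theta,\lambda)\le\bar D_i$, and the design is regular. Both choices of weights satisfy $\mathcal C_f\le m\log(2n/m)$, so Proposition 1 gives $E_t\|\tilde f-\mathbf f\|^2\le CmL$. Combining the two propositions, we get, on $\Omega$,

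$$\frac{n\theta}{2B^2}R(\hat f,f)\le\frac\lambda\beta\,\mathcal C_f+\mathcal D_f(\theta,\lambda)+C\zeta_n,\qquad\zeta_n=\frac{mL}u+nm^{-2\alpha}.\tag{6.8}$$

Under (1.4), $\zeta_n=o(m\log(n/m))$.

*Theorem 1.* Take $\theta_0=\vartheta$ and $\lambda=\beta$. By (3.2), on $\Omega$ we have $w_i\ge c\,e^{D_i(\theta,\beta)}/\bar Z$. Therefore

$$\mathcal C_f+\mathcal D_f(\theta,\beta)\le m\log(C\bar Z/m)\qquad\text{for every }f.$$

Jensen's inequality now yields

$$E\sup_fR(\hat f^*,f)\le\frac{2B^2}{n\theta}\{m\log(n/m)+C\zeta_n\}.\tag{6.9}$$

Let $n\to\infty$ and then $\theta\uparrow\vartheta/h$. The upper bound follows because $2B^2h/\vartheta=h\varepsilon^2\kappa_1$.

*Theorem 2.* For $\alpha>1$ we have $\Lambda^\alpha(M,B,m)\subset\Lambda^1(B,B,m)$, so we may assume $\alpha\le1$. Take $\lambda=K(\theta_0)$. The inequality $x\le\log(n/m)+(m/n)e^x$ shows that, on $\Omega$,

$$\sup_f\mathcal D_f(\theta,\lambda)\le m\log(n/m)+2m\bar Z/n.$$

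Insert this in (6.8), take expectations, and let $n\to\infty$ and $\theta\uparrow\theta_0/h$. We obtain

$$\limsup\rho_n^{-1}E\sup_fR(\hat f^\circ,f)\le(K(\theta_0)+\beta)/\theta_0.$$

Now take the infimum over $\theta_0$.

*Theorem 3.* Again take $\lambda=K(\theta_0)$. The breakpoints of a fixed $f$ are not random. By Lemma 1(ii), uniformly in $f$,

$$E\,1_\Omega\mathcal D_f(\theta,\lambda)\le\sum_jE\min(\bar D_{i(a_j)},2L)=o(mL).$$

Thus (6.8) gives $\limsup\rho_n^{-1}\sup_fER(\hat f^*,f)\le K(\theta_0)/\theta_0$. This tends to 1 as $\theta_0\downarrow0$. $\square$

The lower bounds rest on a weighted form of the sparse two-point calculation of [7].

**LEMMA 4.** *Fix $c_0,c_1,\delta>0$. Let $\xi$ be Bernoulli$(p)$. Given $\xi$, observe $k'\le k$ independent $N(-B+2B\xi,\varepsilon^2)$ variables. Suppose that $k\le CL$ and*

$$\log(1/p)\ge\beta k+\delta L.\tag{6.10}$$

*Then, uniformly in $p,k,k'$ and the estimator $\hat\mu$,*

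$$E\,c_\xi(\hat\mu+B-2B\xi)^2\ge(1-o(1))\,4B^2c_1p.$$

PROOF. Let $\hat p$ be the posterior probability that $\xi=1$. The smallest posterior expected loss is $4B^2c_1\hat p\,\varphi(\hat p)$, where

$$\varphi(x)=\frac{c_0(1-x)}{c_0(1-x)+c_1x}.$$

Its expectation is $4B^2c_1p\,E[\varphi(\hat p)\mid\xi=1]$. Given $\xi=1$, the log likelihood ratio is $N(\beta k',2\beta k')$. By (6.10), the log posterior odds are then at most $-\delta L+O_P(\sqrt L)$. Hence $\varphi(\hat p)\to1$ in conditional probability. $\square$

**PROOF OF THE LOWER BOUNDS IN THEOREMS 1–3.** Fix $0<\eta<1$ and $0<h'<h$. Put $L_m=\log(n/m)$, so that $(1-\gamma)L\le L_m\le L$.

In each case we choose disjoint intervals $T_1,\dots,T_N$, closed on the left and open on the right. We put

$$f_\xi=-B+2B\sum_{\nu=1}^N\xi_\nu1_{T_\nu},\qquad p=\frac{(1-\eta)m}{2N},\tag{6.11}$$

where the $\xi_\nu$ are independent Bernoulli$(p)$ variables. The function $f_\xi$ belongs to the class unless $\sum\xi_\nu>m/2$, which has probability at most $e^{-cm}$. Estimators may be assumed to take values in $[-B,B]$. So the Bayes risk under (6.11), less $4B^2e^{-cm}=o(\rho_n)$, is a lower bound.

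We also need a fact about $Q$. It is absolutely continuous, and $\operatorname{ess\,sup}Q'=h$. By Egorov's theorem, there is a compact set $F\subset(0,1)$ of positive measure on which $Q'>h'$ and the difference quotients converge uniformly. Consequently,

$$Q(x')-Q(x)\ge h'(x'-x)-o(L/n),\tag{6.12}$$

uniformly over $x<x'$ lying within $CL/n$ of a common point of $F$.

*Theorem 1.* No exponential moment is used in this part. Fix $\theta>\vartheta$. Since $K(\theta)>\beta$, duality gives an $a>0$ with $K^*(a)+\beta<\theta a$. Put

$$k=\lfloor L_m/(\theta a)\rfloor,\qquad P_k=P(S_k\ge ak).$$

By (2.1), there is a $\delta>0$ such that

$$\log(nP_k/m)\ge\beta k+2\delta L.\tag{6.13}$$

Divide $G_1,\dots,G_n$ into consecutive groups of $k$, discarding the remainder. Call a group *long* if its sum is at least $ak$. For an integer $\sigma$, call group $\nu$ *$\sigma$-placed* if $S_{(\nu-1)k}$ is within $2k$ of the set $\sigma F$. Let $N_\sigma$ count the $\sigma$-placed groups, and let $N'_\sigma$ count those that are also long.

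Whether a group is $\sigma$-placed is determined by the earlier groups. Successive conditioning therefore gives

$$E\exp\{(1-e^{-1})P_kN_\sigma-N'_\sigma\}\le1.$$

By Markov's inequality and (6.13),

$$P\Big(N_\sigma\ge\frac n{L^2},\ N_\sigma'\le\frac{nP_k}{2L^2}\Big)\le\exp\Big(-\frac{nP_k}{10L^2}\Big)\le e^{-m}.$$

So, with probability tending to 1, none of these events occurs for $1\le\sigma\le2n$.

Now take $\sigma=\lfloor S_n\rfloor$, so that $\sigma F\subset[0,S_n]$. Since $S_k/k\to1$ in $L_1$, the groups with sum above $2k$ and the discarded remainder have total sum $o_P(n)$. Any other group whose interval $[S_{(\nu-1)k},S_{\nu k}]$ meets $\sigma F$ is $\sigma$-placed and covers length at most $2k$. Hence $N_\sigma\ge(|F|-o_P(1))n/(2k)$. It follows that, with probability tending to 1,

$$N:=N'_\sigma\ge nP_k/(2L^2).$$

Condition on such a design, with $S_n/n=1+o(1)$. For each long $\sigma$-placed group, use the interval $[t_{(\nu-1)k},t_{\nu k})$ in (6.11). It contains at most $k$ design points. By (6.12), its length is at least $(h'-o(1))ak/n$. Condition (6.10) follows from (6.13).

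Apply Lemma 4, with $c_0=c_1=1$, at each point of each interval. This gives

$$R_n(t)\ge(1-o(1))\,4B^2Np\,\frac{h'ak}n=(1-o(1))(1-\eta)\frac{2B^2h'}{\theta}\,\frac{mL_m}n.$$

Let $\eta\downarrow0$, $h'\uparrow h$ and $\theta\downarrow\vartheta$. This proves the lower bound in probability, including the case $\vartheta=0$.

When $\vartheta>0$, we have $0\le R_n(t)\le\sup_fR(\hat f^*,f)$. The lower bound in probability and the matching upper bound in expectation then give both assertions of the theorem.

*Theorem 2.* By continuity of $Q'$, choose $0<x_0<x_1<1$ and $h''>h'$ such that $Q'\ge h''$ on a neighborhood of $[x_0,x_1]$. By Chernoff's bound, outside an event of probability $O(e^{-cn})$,

$$d_i\ge h'G_i\qquad\text{for }x_0n\le i\le x_1n.\tag{6.14}$$

Put $k=\lfloor(1-\eta)L_m/\beta\rfloor$. Use all $N\asymp n/k$ groups of $k$ spacings contained in this index range, with intervals $[t_{(\nu-1)k},t_{\nu k})$. Then $\log(1/p)=L_m-o(L)$, so (6.10) holds. By (2.1) and (2.2),

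$$P_k:=P(S_k\ge\kappa_2k)\ge e^{-\beta k-o(L)}\ge p.$$

Set $\xi_\nu=1$ if group $\nu$ has sum at least $\kappa_2k$ and an independent coin with success probability $p/P_k$ succeeds. Otherwise set $\xi_\nu=0$. Unconditionally, the $\xi_\nu$ are independent Bernoulli$(p)$ variables. Their dependence on the design is permitted, because the supremum over $f$ is inside the expectation.

The law of $y$, given the spacings and coins, depends only on $\xi$. Hence, for $i$ in group $\nu$,

$$E(G_i\mid\xi,y)=E(G_i\mid\xi_\nu).$$

If $\xi_\nu=1$, this is at least $\kappa_2$, by symmetry within the group. If $\xi_\nu=0$, it is at least $1-E(G_i\xi_\nu)\ge1/2$, because $p\to0$.

For $\hat f=\hat g\circ\hat H_n$, the loss on cell $i$ of group $\nu$ is

$$d_i\int_{(i-1)/n}^{i/n}(\hat g(x)+B-2B\xi_\nu)^2dx.$$

By (6.14), we may replace $d_i$ by $h'G_i$ in a lower bound for the expected total loss, with an exponentially small error. Since $\hat g$ depends only on $y$, Lemma 4 applies with $c_0=1/2$ and $c_1=\kappa_2$. Thus, uniformly over $\mathcal E$,

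$$E\sup_fR(\hat f,f)\ge(1-o(1))\,h'\frac{Nk}n\,4B^2\kappa_2p=(1-o(1))(1-\eta)^2\frac{h'}h\kappa_2\rho_n.$$

Let $\eta\downarrow0$ and $h'\uparrow h$.

*Theorem 3.* Here the prior must not depend on the design. Put $k=\lfloor(1-\eta)L_m/\beta\rfloor$ and $x=(1-\eta)k/n$. Let the $T_\nu$ be the images under $Q$ of those intervals $[jx,(j+1)x)$, $j\in\mathbb Z$, that meet $F$. Then $N\asymp n/L$, and (6.10) holds. By (6.12), each $T_\nu$ has length at least $(h'-o(1))x$.

Suppose $S_n\le(1+\eta/2)n$, an event whose probability tends to 1. If $T_\nu$ contains more than $k$ design points, then it contains $k$ consecutive spacings whose $G_i$ sum to less than $xS_n\le(1-\eta/2)k$. The expected number of runs with such a small sum is at most $ne^{-ck}=o(N)$. So all but $o_P(N)$ of the intervals contain at most $k$ design points.

Apply Lemma 4 to these intervals, conditionally on the design, and take expectations. The Bayes risk is at least

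$$(1-o(1))\,4B^2Np\,h'x=(1-o(1))(1-\eta)^3\frac{h'}h\rho_n.$$

Let $\eta\downarrow0$ and $h'\uparrow h$. $\square$

**PROOF OF COROLLARY 1.** The risk is nondecreasing in $m$, and

$$m_*L/n=m_*^{-2\alpha}=(L/n)^{2\alpha/(1+2\alpha)}.$$

If $m\le Cm_*$ with $C\ge1$, apply (6.9) with $\lceil Cm_*\rceil$ jumps. Otherwise $m/m_*\to\infty$ along a subsequence. Along it, apply Theorem 1 with $\min(m,\lfloor n^{1/(1+2\alpha)}\rfloor)$ jumps. $\square$

## REFERENCES

[1] BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

[2] BROWN, L. D., CAI, T. T., LOW, M. G. and ZHANG, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30** 688–707.

[3] BROWN, L. D. and LOW, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

[4] CAI, T. T. and BROWN, L. D. (1998). Wavelet shrinkage for nonequispaced samples. *Ann. Statist.* **26** 1783–1799.

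[5] CAI, T. T. and BROWN, L. D. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

[6] CERF, R. and PETIT, P. (2011). A short proof of Cramér's theorem in $\mathbb R$. *Amer. Math. Monthly* **118** 925–931.

[7] DONOHO, D. L., JOHNSTONE, I. M., HOCH, J. C. and STERN, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54** 41–81.

[8] ERDŐS, P. and RÉNYI, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23** 103–111.

[9] GAÏFFAS, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* **77** 782–794.

[10] GAO, C., HAN, F. and ZHANG, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* **48** 629–654.

[11] NEMIROVSKI, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics. Lecture Notes in Math.* **1738**. Springer, Berlin.

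[12] OUDSHOORN, C. G. M. (1998). Asymptotically minimax estimation of a function with jumps. *Bernoulli* **4** 15–33.

[13] SHEN, Y., HAN, Q. and HAN, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

[14] VERDÚ, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** 3712–3720.

[15] VERZELEN, N., FROMONT, M., LERASLE, M. and REYNAUD-BOURET, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.

[16] YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
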